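\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\td}{\operatorname{trdeg}}

\title{\LARGE\bf Cluster Synchronization of Kuramoto Oscillators:\\
Exact Conditions for Almost All Cluster Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Kuramoto network has a solution with prescribed synchronized clusters if the oscillators in each cluster share their natural frequency and receive equal total weight from every other cluster. Tiberi et al.\ stated that these conditions are also necessary when the clusters move at different speeds. We give a four-node counterexample, and then prove necessity with no assumption on the motion. It holds for every real weight matrix, every partition, and almost every choice of the mean frequencies of the clusters, and the exceptional frequencies obey a sharp dimension bound. When the graph of the $m$ clusters is strongly connected, we prove a finer result: outside a set of frequency vectors of dimension at most $m-1$, either the two conditions hold or every cluster-synchronized solution is phase locked. This dimension is optimal for all $m\ge3$. We also prove necessity under an explicit nonresonance inequality whose constant does not depend on the size of the network, and we apply the results to the control of the weights.
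\end{abstract}

\section{Introduction}
Many oscillator networks, from neural circuits to power grids, are modeled by Kuramoto dynamics \cite{DB}. Such a network may split into groups that are synchronized internally but not with each other. To infer structure from an observed pattern of this kind, or to create the pattern at least cost, one must know which properties of the network the pattern requires.

Two properties are sufficient: the oscillators in a cluster receive equal total weight from each other cluster, and they have equal natural frequencies. These make the whole set of cluster-synchronized states invariant. In this paper we ask whether a \emph{single} synchronized solution forces them. The difficulty is that unequal inputs may cancel along a special solution, which can be periodic, quasiperiodic or chaotic and is not known in closed form.

\noindent\textbf{Related work}
The condition on the weights defines an external equitable partition, whose role in cluster synchronization is developed in \cite{Schaub}. Stability of the resulting invariant manifold is studied in \cite{Menara}, and equitable partitions are used in \cite{Sun} to construct rotating locked states. Odd coupling functions admit further invariant sets on which phases are opposite in pairs \cite{CP,AD}; our counterexample uses this known mechanism. Rigid and generic properties of individual solutions of coupled cell networks are studied in \cite{GRW,Joly,Stewart}. Those arguments perturb the vector field in an infinite-dimensional class, so they do not apply when the sine coupling and the weights are fixed.

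Two works are closest to ours. Kirkland and Severini \cite{KS} consider identical frustrated oscillators on unweighted graphs. For two clusters they show that either the partition is equitable or the clusters lock, and they leave general partitions open. Tiberi, Favaretto, Innocenti, Bassett and Pasqualetti \cite{T} consider the model used here. Their main theorem states that the two sufficient conditions are necessary under an assumption on the solution, namely that the clusters have different instantaneous frequencies on some time interval. This is correct for two clusters, but Example~\ref{ex} shows that it fails for three. Results that use the conditions only to obtain invariance, such as the stability theorems of \cite{Menara}, are not affected.

\noindent\textbf{Paper contributions}
Consider $n$ oscillators in $m$ clusters. First, we prove the equivalence stated in \cite{T} for arbitrary real weights and almost all mean cluster frequencies, with no assumption on the solution, the connectivity or the coupling strength (Theorem~\ref{thm:main}). The codimension of the exceptional frequencies is at least a rank that is read off the weights.

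Second, we let all $n$ frequencies vary and assume that the graph of the clusters is strongly connected. Outside a set of dimension at most $m-1$, phase locking of the entire network is the only other source of the pattern (Theorem~\ref{thm:dich}). This gives an alternative like that of \cite{KS} for any number of clusters in our model. The same argument characterizes frequency synchronization in strongly connected networks for almost all frequencies. Both dimension bounds for phase synchronization are attained.

Third, we give an explicit inequality on the cluster frequencies under which there are no exceptions (Theorem~\ref{thm:gap}), and we deduce conditions under which the controller of \cite{T} is optimal.

Our main tool is an inequality between transcendence degrees (Lemma~\ref{lem:ineq}). Its form is reminiscent of Ax's theorem \cite{Ax}. Its proof borrows from the polynomial method for Kakeya sets \cite{Dvir} the idea of examining the top-degree part of a polynomial in the direction of motion.

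\noindent\textbf{Paper organization}
Section~\ref{sec:setup} introduces the model and the counterexample. The synchronization conditions are proved in Section~\ref{sec:cond} and applied to control in Section~\ref{sec:control}. Section~\ref{sec:end} lists what remains open.

\section{Problem setup and preliminaries}\label{sec:setup}
Let $A=[a_{ij}]\in\R^{n\times n}$, and let $\mc G$ be the digraph whose edges are the nonzero entries of $A$. Given natural frequencies $\omega\in\R^n$, the phases obey
\begin{equation}\label{eq:kur}
\dot\theta_i=\omega_i+\sum_{j=1}^n a_{ij}\sin(\theta_j-\theta_i).
\end{equation}
Every solution is real analytic on $\R$. Fix a partition $\mc P=\{\mc P_1,\dots,\mc P_m\}$ of the nodes with $m\ge2$. The columns of $V_{\mc P}\in\R^{n\times m}$ are the indicator vectors of the clusters.

\begin{definition}{\bf\emph{(Synchronization and locking)}}
A solution is \emph{phase synchronized} if $\theta_i\equiv\theta_j$ whenever $i$ and $j$ share a cluster, and \emph{frequency synchronized} if $\dot\theta_i\equiv\dot\theta_j$ for such pairs. As in \cite{T}, $\mc P$ is \emph{phase} (\emph{frequency}) \emph{synchronizable} if such a solution exists. A solution is \emph{phase locked} if all differences $\theta_i-\theta_j$ in the network are constant.
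\end{definition}

The conditions of \cite{T} are the following.
\begin{itemize}
\item[(C1)] $\sum_{k\in\mc P_z}a_{ik}=\sum_{k\in\mc P_z}a_{jk}$ for all $\ell\ne z$ and $i,j\in\mc P_\ell$.
\item[(C2)] $\omega_i=\omega_j$ for all $\ell$ and $i,j\in\mc P_\ell$.
\end{itemize}
Their necessity is asserted there under the assumption
\begin{itemize}
\item[(A1)] after reordering the clusters, the numbers $\max_{i\in\mc P_\ell}\dot\theta_i$ are strictly decreasing in $\ell$ throughout some time interval.
\end{itemize}

Put $b_{iz}=\sum_{k\in\mc P_z}a_{ik}$ if $i\notin\mc P_z$, and $b_{iz}=0$ otherwise. We split the data into cluster averages and deviations. For $i\in\mc P_\ell$, let
\begin{align*}
q_{\ell z}&=\frac1{|\mc P_\ell|}\sum_{j\in\mc P_\ell}b_{jz}, & d_{iz}&=b_{iz}-q_{\ell z},\\
\nu_\ell&=\frac1{|\mc P_\ell|}\sum_{j\in\mc P_\ell}\omega_j, & \delta_i&=\omega_i-\nu_\ell,
\end{align*}
and, for $\phi\in\R^m$,
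\begin{align*}
f_\ell(\phi)&=\sum_z q_{\ell z}\sin(\phi_z-\phi_\ell),\\
g_i(\phi)&=\sum_z d_{iz}\sin(\phi_z-\phi_\ell).
\end{align*}
Average \eqref{eq:kur} over each cluster and subtract the average from each equation. This shows that $\theta=V_{\mc P}\phi$ is a solution if and only if, at all times,
\begin{align}
\dot\phi_\ell&=\nu_\ell+f_\ell(\phi), &&\ell=1,\dots,m,\label{eq:quot}\\
0&=\delta_i+g_i(\phi), &&i=1,\dots,n.\label{eq:con}
\end{align}
Condition (C1) says that $d=0$, and (C2) that $\delta=0$. Together they make \eqref{eq:con} trivial, so they are sufficient.

\begin{definition}{\bf\emph{(Cluster graph and imbalance rank)}}
The \emph{cluster graph} $\mc Q$ is the digraph on $\{1,\dots,m\}$ whose edges are the nonzero $q_{\ell z}$. The \emph{imbalance rank} is
\[
r=\max_\ell\ \operatorname{rank}\,[d_{iz}]_{i\in\mc P_\ell,\ z\ne\ell}.
\]
\end{definition}

Thus $r=0$ exactly when (C1) holds. If the weights are nonnegative and $\mc G$ is strongly connected, then so is $\mc Q$.

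\begin{example}{\bf\emph{(Assumption (A1) does not suffice)}}\label{ex}
Take the undirected star with center $2$, leaves $1,3,4$ and unit weights. Let $\mc P=\{\{1\},\{2,3\},\{4\}\}$ and $\omega=(\sigma,0,0,-\sigma)$ with $\sigma>4$. Every solution satisfies (A1) at all times, because $\dot\theta_1>3$, $|\dot\theta_2|,|\dot\theta_3|\le3$ and $\dot\theta_4<-3$. Condition (C1) fails, because node $1$ is adjacent to node $2$ and not to node $3$. Nevertheless,
\[
\theta=(\psi,0,0,-\psi),\qquad\dot\psi=\sigma-\sin\psi,
\]
is a phase synchronized solution. The proof in \cite{T} infers from (A1) that the time derivatives of the functions $\sin(\phi_z-\phi_\ell)$, $z\ne\ell$, are linearly independent. Here, for $\ell=2$, they are opposite.
\end{example}

We write $\td_\F$ for transcendence degree over a field $\F$. The next lemma turns bounds on transcendence degree into bounds on dimension. The facts on semialgebraic sets that it uses are in \cite[Ch.~2]{BCR}.

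\begin{lemma}{\bf\emph{(Dimension of sets of frequencies)}}\label{lem:dim}
\begin{enumerate}
\item[(i)] The set of $\omega$ admitting a phase synchronized solution is semialgebraic. So is the set of $\omega$ admitting one that is not phase locked. The same holds for frequency synchronized solutions.
\item[(ii)] Let $S\subset\R^N$ be semialgebraic and $\F\subset\C$ a countable field. If $\td_\F\F(y)\le s$ for all $y\in S$, then $S$ lies in a real algebraic set of dimension at most $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By analyticity, $\dot\theta_i\equiv\dot\theta_j$ if and only if $\dot\theta_i-\dot\theta_j$ and all its derivatives vanish at $t=0$. These are polynomial equations in $(\omega,\cos\theta(0),\sin\theta(0))$, and finitely many suffice by Hilbert's basis theorem. Phase synchronization adds equality of the initial sines and cosines within clusters. A solution is phase locked if and only if all its initial velocities agree. Projecting onto $\omega$ gives semialgebraic sets by the Tarski--Seidenberg theorem.

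(ii) If $\dim S>s$, the projection of $S$ onto some $s+1$ coordinates has nonempty interior. There are countably many nonzero polynomials over $\F$, and each vanishes on a null set. Hence some point of $S$ has $s+1$ algebraically independent coordinates, a contradiction. Finally, $S$ and its Zariski closure have the same dimension.
\end{proof}

\section{Conditions for cluster synchronization}\label{sec:cond}
In this section we determine when \eqref{eq:quot} has a solution that satisfies \eqref{eq:con}. To a solution $\phi$ of \eqref{eq:quot} we associate
\[
x_\ell(t)=e^{\ii(\phi_\ell(t)-\phi_m(t))},\qquad w_\ell=\nu_\ell-\nu_m,
\]
where $\ii=\sqrt{-1}$. Thus $x_m=1$ and $w_m=0$, and we write $x=(x_1,\dots,x_{m-1})$ and $w=(w_1,\dots,w_{m-1})$.

We regard the functions $x_\ell$ and the numbers $w_\ell$ as elements of one field, the field of fractions of the analytic functions $\R\to\C$. An element of this field that is algebraic over a subfield of $\C$ is a constant function. Throughout, $\F\subset\C$ is a field containing $\ii$ and all $q_{\ell z}$. Then
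\begin{equation}\label{eq:x}
\dot x_\ell=\ii\big(w_\ell+h_\ell(x)\big)x_\ell,
\end{equation}
where $h_\ell$ is $f_\ell-f_m$ written as a Laurent polynomial over $\F$.

\begin{lemma}{\bf\emph{(Relations among phases force relations among frequencies)}}\label{lem:ineq}
Every solution of \eqref{eq:quot} satisfies
\[
\td_\F\F(w)\le\td_\F\F(x).
\]
\end{lemma}
\begin{proof}
Let $L=\F(x)$ and $e=\td_LL(w)$. The ideal $I\subset L[W_1,\dots,W_{m-1}]$ of polynomials vanishing at $w$ has dimension $e$. Fix a monomial order that refines total degree. The ideal of leading monomials of $I$ also has dimension $e$. The dimension of a monomial ideal is the largest size of a set of variables such that no monomial in those variables alone belongs to the ideal \cite[Ch.~9]{CLO}. So there is a set $J$ of $e$ indices such that no nonzero element of $I$ has its leading monomial in the variables $W_\ell$, $\ell\in J$, alone.

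We claim that the functions $x_\ell$, $\ell\in J$, are algebraically independent over $\C$. For an exponent vector $\kappa$, define $P_{0,\kappa}=X^\kappa$ and
\[
P_{p+1,\kappa}=\sum_\ell\ii\big(W_\ell+h_\ell(X)\big)X_\ell\frac{\partial P_{p,\kappa}}{\partial X_\ell}.
\]
By \eqref{eq:x}, the $p$-th time derivative of $x^\kappa$ is $P_{p,\kappa}(x,w)$. By induction, $P_{p,\kappa}$ equals $(\ii\kappa\cdot W)^pX^\kappa$ plus terms of lower degree in $W$.

Let $\kappa_1,\dots,\kappa_s$ be distinct exponent vectors supported on $J$, and put
\[
\Gamma(W)=\det\big[P_{p,\kappa_j}(x,W)\big]_{0\le p<s,\ 1\le j\le s}\in L[W].
\]
By Vandermonde's formula, the top-degree part of $\Gamma$ is
\[
x^{\kappa_1+\dots+\kappa_s}\prod_{j<k}\ii(\kappa_k-\kappa_j)\cdot W.
\]
This is nonzero and involves only variables indexed by $J$. Hence $\Gamma\notin I$, that is, $\Gamma(w)\ne0$. Since $\Gamma(w)$ is the Wronskian of $x^{\kappa_1},\dots,x^{\kappa_s}$, these functions are linearly independent over $\C$. The claim follows.

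Since $\F(w)\subset\C$, the claim gives $\td_{\F(w)}\F(w,x)\ge e$. Therefore
\begin{align*}
\td_\F\F(w)+e&\le\td_\F\F(w,x)\\
&=\td_\F\F(x)+e,
\end{align*}
as required.
\end{proof}

In our first theorem the weights and the frequency differences within clusters are arbitrary and fixed. Only the $m$ mean frequencies vary.

\begin{theorem}{\bf\emph{(Cluster synchronization for almost all cluster frequencies)}}\label{thm:main}
Fix $A\in\R^{n\times n}$, $\mc P$ and $\omega^0\in\R^n$. Let $S$ be the set of $\eta\in\R^m$ for which $\mc P$ is phase synchronizable with frequencies $\omega=\omega^0+V_{\mc P}\eta$.
\begin{enumerate}
\item[(i)] If (C1) holds, then $S=\R^m$ when $\omega^0$ satisfies (C2), and $S=\emptyset$ otherwise.
\item[(ii)] If (C1) fails, then $S$ lies in a real algebraic set of dimension at most $m-r<m$.
\end{enumerate}
In particular, for all $\eta$ in an open set of full measure, $\mc P$ is phase synchronizable if and only if (C1) and (C2) hold.
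\end{theorem}
\begin{proof}
The shift by $V_{\mc P}\eta$ adds $\eta$ to $\nu$ and leaves $\delta$ unchanged. Under (C1), equation \eqref{eq:con} reads $\delta=0$, which proves (i).

For (ii), let $\F$ be generated over $\mathbb Q$ by $\ii$ and the entries of $A$ and $\omega^0$. Let $\eta\in S$, let $\phi$ satisfy \eqref{eq:quot} and \eqref{eq:con}, and let $\ell$ attain the maximum that defines $r$. By \eqref{eq:con}, the $m-1$ functions $s_z=\sin(\phi_z-\phi_\ell)$, $z\ne\ell$, satisfy a linear system of rank $r$ over $\F$. They therefore generate a field of transcendence degree at most $m-1-r$.

The function $e^{\ii(\phi_z-\phi_\ell)}$ is a root of $T^2-2\ii s_zT-1$, and these functions generate $\F(x)$. By Lemma~\ref{lem:ineq},
\[
\td_\F\F(w)\le\td_\F\F(x)\le m-1-r.
\]
As $\F(\eta)=\F(w,\nu_m)$, we obtain $\td_\F\F(\eta)\le m-r$. Lemma~\ref{lem:dim} completes the proof.
\end{proof}

We next let $\omega$ range over $\R^n$ and ask what produces the pattern when (C1) fails. One source is a locked solution $\phi(t)=\alpha+\Omega t\mathbf 1$. Such a solution exists exactly when $\omega$ belongs to the set $\mc L$ of vectors of the form
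\begin{equation}\label{eq:lock}
\omega_i=\Omega-\sum_zb_{iz}\sin(\alpha_z-\alpha_\ell),\qquad i\in\mc P_\ell,
\end{equation}
with $\Omega\in\R$, $\alpha\in\R^m$ and $\alpha_m=0$. The following lemma lets us bound all other sources.

\begin{lemma}{\bf\emph{(A constant input determines the frequencies)}}\label{lem:alg}
Let $\mc Q$ be strongly connected. Fix $\ell$ and let $G(\phi)=\sum_{z\ne\ell}c_z\sin(\phi_z-\phi_\ell)$, with $c_z\in\F\cap\R$ not all zero. Suppose that $G$ is constant along a solution of \eqref{eq:quot} for which $x_1,\dots,x_{m-1}$ are algebraically independent over $\F$. Then every $w_z$ is algebraic over $\F(x)$.
\end{lemma}
\begin{proof}
Let $L=\F(x)$ and suppose that some $w_j$ is transcendental over $L$. We will treat $w_j$ as a large quantity and isolate the dominant term in the high derivatives of $G$.

\emph{Step 1: an absolute value.}
Complete $w_j$ to a transcendence basis of $L(w)$ over $L$. On the rational functions in this basis, take the absolute value $2^{\deg}$, where $\deg$ is the degree in $w_j$. Extend it to the finite extension $L(w)$ \cite[Ch.~XII]{Lang}. In this proof $|\cdot|$ denotes the result. It satisfies $|a+b|\le\max\{|a|,|b|\}$, it equals $1$ on $L\setminus\{0\}$, and
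\[
R=\max_z|w_z|>1.
\]
Call an index $z$ \emph{fast} if $|w_z-w_\ell|=R$. All other indices satisfy $|w_z-w_\ell|<R$. A fast index exists, since otherwise $|w_z|=|w_z-w_m|<R$ for every $z$.

Write $X_z$ for $e^{\ii\phi_z}$, and consider Laurent polynomials over $\F[w]$ whose monomials $X^\kappa$, $\kappa\in\mathbb Z^m$, have $\sum_z\kappa_z=0$. These include $G$ and all $f_z$. Define
\[
D_0=\sum_z\ii w_zX_z\frac{\partial}{\partial X_z},\qquad
D_1=\sum_z\ii f_zX_z\frac{\partial}{\partial X_z}.
\]
Differentiation along the solution acts as $D_0+D_1$, so
\begin{equation}\label{eq:van}
\big((D_0+D_1)^MG\big)(x)=0\qquad\text{for all }M\ge1.
\end{equation}
Let $\|P\|$ be the largest absolute value of a coefficient of $P$. Then $|P(x)|\le\|P\|$ and $\|D_1P\|\le\|P\|$. Since $D_0X^\kappa=\ii(\kappa\cdot w)X^\kappa$, we also have $\|D_0P\|\le R\|P\|$.

\emph{Step 2: propagation along the graph.}
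Put $U_{-1}=\emptyset$ and $U_0=\{\ell\}\cup\{z:c_z\ne0\}$. For $s\ge0$ put
\[
U_{s+1}=U_s\cup\{z:q_{yz}\ne0\text{ for some }y\in U_s\}.
\]
The polynomial $G_s=D_1^sG$ has coefficients in $\F$, is real for real $\phi$, and involves only variables indexed by $U_s$. We claim that for each $z\in U_s\setminus U_{s-1}$ it contains a monomial $X^\kappa$ with $\kappa_z=1$ whose other variables, if $s\ge1$, are indexed by $U_{s-1}$.

This is clear for $s=0$. For $s\ge1$, the terms of $G_s$ in which $X_z$ has exponent one add up to
\begin{equation}\label{eq:layer}
\frac{X_z}{2}\sum_{y\in U_{s-1}}q_{yz}\frac{\partial G_{s-1}}{\partial X_y}.
\end{equation}
Choose $y\in U_{s-1}$ with $q_{yz}\ne0$. Then $y\notin U_{s-2}$, because $z\notin U_{s-1}$. By induction $G_{s-1}$ contains a positive power of $X_y$, and being real it also contains a negative one. Let $-a<0$ be the least exponent of $X_y$ in $G_{s-1}$. The exponent $-a-1$ of $X_y$ occurs in the summand of \eqref{eq:layer} indexed by $y$ and in no other summand. So \eqref{eq:layer} is nonzero, which proves the claim.

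By strong connectivity there is a least $p\ge0$ such that $U_p$ contains a fast index $z$. Then
\begin{equation}\label{eq:fast}
G_p\text{ contains a monomial }X^\kappa\text{ with }|\kappa\cdot w|=R.
\end{equation}
Indeed, for $p=0$ take $X_z/X_\ell$. For $p\ge1$ take the monomial given by the claim. In $\kappa\cdot w=\sum_y\kappa_y(w_y-w_\ell)$, the term $y=z$ has absolute value $R$ and all other terms are smaller.

\emph{Step 3: the dominant term.}
Let $\rho$ be the maximum of $1$ and the numbers $|w_y-w_\ell|$, $y\in U_{p-1}$. Then $\rho<R$, and $\|D_0P\|\le\rho\|P\|$ whenever $P$ involves only variables indexed by $U_{p-1}$. This applies to every polynomial obtained from $G$ by a word in $D_0,D_1$ with fewer than $p$ letters $D_1$.

For $M>p$, expand $(D_0+D_1)^MG$ into words. Apart from $D_0^{M-p}D_1^pG$, each term has norm at most
\begin{itemize}
\item $\rho^M$, if it has fewer than $p$ letters $D_1$;
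\item $\rho R^{M-p-1}$, if it has exactly $p$, because some $D_0$ then acts before the last $D_1$;
\item $R^{M-p-1}$, if it has more than $p$.
\end{itemize}
For large $M$ all three bounds are less than $R^{M-p}$. By \eqref{eq:van} and the ultrametric inequality,
\begin{equation}\label{eq:small}
\big|(D_0^{M-p}G_p)(x)\big|<R^{M-p}\qquad\text{for all large }M.
\end{equation}

Write $G_p=\sum_\kappa\tau_\kappa X^\kappa$ with nonzero $\tau_\kappa\in\F$, and fix $\lambda\in L(w)$ with $|\lambda|=R$. The field $L$ embeds in the residue field $\{|a|\le1\}/\{|a|<1\}$. Let $\sigma_\kappa$ be the residue of $\kappa\cdot w/\lambda$. Dividing by $(\ii\lambda)^{M-p}$ in \eqref{eq:small} and taking residues gives
\[
\sum_\kappa\tau_\kappa x^\kappa\sigma_\kappa^{M-p}=0\qquad\text{for all large }M.
\]
Group the terms by the value of $\sigma_\kappa$. Invertibility of Vandermonde matrices shows that, for each $\sigma\ne0$,
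\[
\sum_{\kappa:\,\sigma_\kappa=\sigma}\tau_\kappa x^\kappa=0\quad\text{in }L.
\]
By \eqref{eq:fast}, one of these sums is nonempty. Distinct vectors $\kappa$ with zero sum give distinct monomials in $x_1,\dots,x_{m-1}$. This contradicts their algebraic independence over $\F$.
\end{proof}

\begin{theorem}{\bf\emph{(Equitable or phase locked)}}\label{thm:dich}
Fix $A$ and $\mc P$ with $\mc Q$ strongly connected. There is a real algebraic set $\mc Z\subset\R^n$ of dimension at most $m-1$ such that, for every $\omega\notin\mc Z$:
\begin{enumerate}
\item[(i)] if some phase synchronized solution is not phase locked, then (C1) and (C2) hold;
\item[(ii)] $\mc P$ is phase synchronizable if and only if either (C1) and (C2) both hold, or $\omega\in\mc L$.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement (ii) follows from (i) and the definition of $\mc L$. If (C1) holds, then \eqref{eq:con} gives (i) with $\mc Z=\emptyset$. Assume that (C1) fails, and let $\F$ be generated over $\mathbb Q$ by $\ii$ and the entries of $A$. By Lemma~\ref{lem:dim}, it suffices to show that every phase synchronized solution is locked when $\td_\F\F(\omega)\ge m$.

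Consider such an $\omega$ and such a solution. We have $\F(\omega)=\F(\delta,w,\nu_m)$, and $\delta_i=-g_i(\phi)\in\F(x)$ by \eqref{eq:con}. Apply Lemma~\ref{lem:ineq} over the field $\F(\delta)$ and add $\td_\F\F(\delta)$ to both sides. This gives
\begin{align*}
m-1&\le\td_\F\F(\delta,w)\le\td_\F\F(\delta,x)\\
&=\td_\F\F(x)\le m-1.
\end{align*}
So equality holds throughout, and $x_1,\dots,x_{m-1}$ are algebraically independent over $\F$.

Since (C1) fails, some $g_i$ has a nonzero coefficient, and $g_i$ is constant along the solution. By Lemma~\ref{lem:alg}, $w$ is algebraic over $\F(x)$. Hence $\F(x,\delta,w)$ has transcendence degree $m-1$, the same as its subfield $\F(\delta,w)\subset\C$. Each $x_\ell$ is thus algebraic over that subfield, and so is constant. The solution is phase locked.
\end{proof}

A solution satisfying (A1) is not phase locked. So the conclusion of \cite{T} holds outside $\mc Z$, and there it is enough that one pair of clusters moves at different speeds at one instant.

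\begin{remark}{\bf\emph{(Both dimension bounds are attained)}}
Let the weights be nonnegative and $\mc G$ strongly connected. The cluster averages of \eqref{eq:lock} are $\Psi(\alpha,\Omega)=\Omega\mathbf1-f(\alpha)$. The derivative of $\Psi$ at the origin is $(\alpha,\Omega)\mapsto\Omega\mathbf1+L_{\mc Q}\alpha$, where $L_{\mc Q}$ is the Laplacian of $\mc Q$. This map is invertible, because $L_{\mc Q}$ has a positive left null vector, its kernel is spanned by $\mathbf1$, and $\alpha_m=0$. Hence $\dim\mc L=m$. In this case $\mc Z$ is negligible even within the set of frequencies that admit the pattern.

Suppose also that $\omega^0$ satisfies (C2) and that the nonzero rows of $d$ all lie in one cluster $\mc P_\ell$. The functions $\sin(\alpha_z-\alpha_\ell)$ are coordinates near $\alpha=0$, so the equations $g_i(\alpha)=0$ define there a manifold of dimension $m-1-r$. Applying $\Psi$ shows that the set $S$ of Theorem~\ref{thm:main} has dimension exactly $m-r$.

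For Theorem~\ref{thm:dich}, let $m\ge3$. Take the complete graph on $m+1$ nodes with unit weights, except that $a_{13}=a_{31}=2$. Let $\mc P_1=\{1,2\}$ and let the other clusters be singletons. Then (C1) fails for $\mc P$, but it holds after merging $\mc P_1$ with $\{3\}$. So $\mc P$ is phase synchronizable whenever $\omega_1=\omega_2=\omega_3$. No solution is locked if $|\omega_4-\omega_1|$ is large, and therefore $\dim\mc Z\ge m-1$. For $m=3$, Example~\ref{ex} with a common shift of the frequencies gives the same bound under (A1).
\end{remark}

The two lemmas also settle frequency synchronization for almost all $\omega$.

\begin{corollary}{\bf\emph{(Frequency synchronization)}}
Let $\mc G$ be strongly connected and let some cluster contain at least two nodes. For $\omega$ outside a real algebraic set of dimension at most $n-1$, every frequency synchronized solution is phase locked. For such $\omega$, $\mc P$ is frequency synchronizable if and only if \eqref{eq:kur} has a phase locked solution.
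\end{corollary}
\begin{proof}
Use the partition into singletons to define $x$ and $w$, so that \eqref{eq:quot} is \eqref{eq:kur}. Take $\F$ as in the last proof. By Lemma~\ref{lem:dim} we may assume $\td_\F\F(\omega)=n$. Lemma~\ref{lem:ineq} shows that $x_1,\dots,x_{n-1}$ are algebraically independent over $\F$. If $i\ne j$ share a cluster of $\mc P$, then $G=\sin(\theta_j-\theta_i)$ is constant. By Lemma~\ref{lem:alg}, $\F(x,w)$ has transcendence degree $n-1$. It is therefore algebraic over $\F(w)\subset\C$, and $x$ is constant.
\end{proof}

We now give a region of frequencies that contains no exceptions. Let $\beta=\max_\ell\sum_z|q_{\ell z}|$. Let $\gamma$ be the least of the numbers
\[
|\nu_z-\nu_\ell|\quad\text{and}\quad|\nu_y+\nu_z-2\nu_\ell|,
\]
taken over pairs and triples of distinct indices, respectively.

\begin{theorem}{\bf\emph{(Explicit nonresonance condition)}}\label{thm:gap}
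If $\gamma>4\pi\beta$, then $\mc P$ is phase synchronizable if and only if (C1) and (C2) hold.
\end{theorem}
\begin{proof}
Only necessity needs proof. Let $\phi$ satisfy \eqref{eq:quot} and \eqref{eq:con}, and fix $i\in\mc P_\ell$. Write \eqref{eq:con} as $\sum_s\xi_s(t)=0$, where the $2m-1$ terms $\xi_s$ are
\[
\delta_i\quad\text{and}\quad\pm\frac{d_{iz}}{2\ii}e^{\pm\ii(\phi_z-\phi_\ell)},\qquad z\ne\ell.
\]
The squared Euclidean norm $\|\xi\|^2=\delta_i^2+\frac12\sum_zd_{iz}^2$ is constant in time. By \eqref{eq:quot}, $\dot\xi_s=\ii(\lambda_s+u_s(t))\xi_s$, where $u_s$ is real, $|u_s|\le2\beta$, and the $\lambda_s$ are the numbers $0$ and $\pm(\nu_z-\nu_\ell)$. Any two of the $\lambda_s$ differ by at least $\gamma$.

Let $H$ be the Hermitian matrix with zero diagonal and $H_{sk}=1/(\ii(\lambda_s-\lambda_k))$ for $s\ne k$. The Montgomery--Vaughan inequality \cite{MV} states that, for real numbers $\lambda_s$ separated by $\gamma$, this matrix has spectral norm at most $\pi/\gamma$. The function $\Phi=\sum_{s,k}H_{sk}\xi_s\bar\xi_k$ is real and bounded. Using $\sum_s\xi_s=0$, we get
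\begin{align*}
\dot\Phi&=\sum_{s\ne k}\xi_s\bar\xi_k+\ii\sum_{s,k}H_{sk}(u_s-u_k)\xi_s\bar\xi_k\\
&\le-\|\xi\|^2+\frac{4\pi\beta}{\gamma}\|\xi\|^2.
\end{align*}
If $\xi\ne0$, the right side is a negative constant, which contradicts the boundedness of $\Phi$. So $\delta_i=0$ and $d_{iz}=0$ for all $i$ and $z$.
\end{proof}

\begin{remark}{\bf\emph{(Form of the inequality)}}
The triples cannot be dropped from the definition of $\gamma$, since the pairwise gaps in Example~\ref{ex} are arbitrarily large. The constant $4\pi$ cannot be replaced by one below $2$. To see this, take $\mc P=\{\{1,2\},\{3\}\}$, the nonzero weights $a_{13}=a_{31}=a_{32}=\frac12$ and $a_{23}=\frac32$, and $\omega=(-\frac12,-\frac32,1)$. Then $\gamma=2\beta$, both conditions fail, and $(0,0,\frac\pi2)$ is an equilibrium.
\end{remark}

\begin{remark}{\bf\emph{(Hardness for arbitrary frequencies)}}
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time criterion decides phase synchronizability for all data. We reduce from number partitioning, a problem also used in \cite{Taylor} in the study of stable equilibria.

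Given positive integers $c_1,\dots,c_k$, take a fully connected cluster $\{u_0,\dots,u_{k+1}\}$ and singleton clusters $v_1,\dots,v_{k+1}$. Let each $v_j$ act on $u_j$ with weight $1$. For $j\le k$, let $u_0$ act on $v_j$ with weight $1$, and let $v_j$ act on $v_{k+1}$ with weight $c_j$. All frequencies are zero, except for $-1$ at $u_{k+1}$.

In a phase synchronized solution, the equation of $u_0$ makes the phase of its cluster constant, say zero. The other nodes of that cluster force $\sin\theta_{v_j}=0$ for $j\le k$, and $\sin\theta_{v_{k+1}}=1$. The only remaining condition is the equation of $v_{k+1}$, which reads $\sum_jc_j\cos\theta_{v_j}=0$. So the partition is phase synchronizable exactly when $\sum_j\pm c_j=0$ for some choice of signs.
\end{remark}

\section{Consequences for control}\label{sec:control}
Let $\mc H$ be a set of admissible perturbations of the weights, such as the matrices with a given sparsity pattern. The controller of \cite{T} computes a matrix $\Delta^*\in\mc H$ of least Frobenius norm such that $A+\Delta^*$ satisfies (C1). In general this is not the cheapest way to obtain a synchronized solution: in Example~\ref{ex} no perturbation is needed, although (C1) fails. Our results give two senses in which $\Delta^*$ is optimal.

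\begin{corollary}{\bf\emph{(Optimality of the equitable perturbation)}}
Assume that (C2) holds and that $\Delta^*$ exists. Let $\Delta\in\mc H$ satisfy $\|\Delta\|_F<\|\Delta^*\|_F$, and consider the network with weights $A+\Delta$.
\begin{enumerate}
\item[(i)] For almost every $\eta\in\R^m$, $\mc P$ is not phase synchronizable with frequencies $\omega+V_{\mc P}\eta$.
\item[(ii)] If $\gamma>4\pi(\beta+\sqrt n\,\|\Delta^*\|_F)$, where $\beta$ is computed from $A$, then $\mc P$ is not phase synchronizable with frequencies $\omega$.
\end{enumerate}
\end{corollary}
\begin{proof}
By minimality of $\Delta^*$, the matrix $A+\Delta$ violates (C1). Theorem~\ref{thm:main} gives (i). The perturbation leaves $\gamma$ unchanged and increases $\beta$ by at most $\max_i\sum_k|\Delta_{ik}|\le\sqrt n\,\|\Delta\|_F$. Theorem~\ref{thm:gap} then gives (ii).
\end{proof}

\section{Conclusion}\label{sec:end}
Different cluster speeds do not force a synchronized partition to be equitable. Almost every choice of the mean cluster frequencies does, for every weight matrix, and so does an explicit nonresonance inequality. When the cluster graph is strongly connected, equitable partitions and phase locking account for all patterns outside a set of frequencies of dimension at most $m-1$.

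Our results concern the existence of synchronized solutions and say nothing about their stability. We have bounded the dimension of the exceptional set without classifying the solutions that it carries. The best constant in Theorem~\ref{thm:gap}, which lies between $2$ and $4\pi$, also remains to be found.

\end{document}
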